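# Hierarchical Clustering in Graph Streams with a Guarantee for Every Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

The known single-pass algorithms for Hierarchical Clustering (HC) under Dasgupta's objective control only the total cost of the tree. We study what can be guaranteed at *every node*. Call a tree **$\alpha$-hereditary** if each subtree is an $\alpha$-approximate HC of the subgraph induced by its leaves. Call it **$\alpha$-faithful** if each node splits its cluster in a balanced way, at a weight within a factor $\alpha$ of the minimum balanced cut of the induced subgraph. Every $\alpha$-faithful tree is $O(\alpha)$-hereditary. For weighted graphs on $n$ vertices, we prove the following.

- A deterministic single-pass algorithm finds an $\alpha$-faithful tree in $\widetilde O(n^{1+O(1/\alpha)})$ space.
- Every single-pass algorithm for $\alpha$-faithful trees, even a randomized one, needs $n^{1+\Omega(1/\alpha)}$ space.
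- For deterministic and zero-error algorithms, the same lower bound holds for $\alpha$-hereditary trees.
- Nodes with many children are essential. For binary trees, the two lower bounds rise to $\widetilde\Omega(n^2)$ and $n^{1+\Omega(1)}$, even when $\alpha=n^{\Omega(1)}$.

In both settings, the best ratio achievable in $\widetilde O(n)$ space is therefore $\Theta(\log n/\log\log n)$, whereas the total cost admits a $(1+o(1))$-approximation.

## 1 Introduction

One reason to compute a hierarchy is that it can be explored locally. A user picks a cluster, discards the rest of the data, and reads the subtree as a clustering of what remains. Offline algorithms for Dasgupta's objective [Das16] support this use. Every subtree of an optimal tree is optimal for its induced subgraph, and top-down approximation algorithms treat each cluster as a new instance.

Streaming algorithms give no such assurance. Assadi, Chatziafratis, Łącki, Mirrokni, and Wang [ACL+22] run the recursive balanced min-cut procedure on a cut sparsifier. They point out that a sparsifier does not preserve the cuts of induced subgraphs, so the cost of a subtree may be badly distorted. They avoid the issue by analyzing only the total cost.

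Preserving all induced cuts does require storing the whole graph. However, a tree has fewer than $2n$ clusters, and the algorithm gets to choose them. This leads to our question:

> *Can one pass with small memory produce a hierarchy that is good inside each of its own clusters? If so, how good?*

### 1.1 Background, Problem Definition, and Related Work

Dasgupta's objective charges each edge its weight times the size of the smallest cluster containing it. Splitting recursively along $\rho$-approximate sparsest or balanced cuts gives an $O(\rho)$-approximation [CC17, CKMM19]. With one pass, $\widetilde O(n)$ space and unbounded time, [ACL+22] achieve an $O(1)$-approximation, and Agarwal, Khanna, Li, and Patil [AKLP22] achieve $1+o(1)$.

Our two guarantees are defined formally in Section 2.1. A *hereditary* tree has a near-optimal subtree at every node. A *faithful* tree is one that the recursive procedure could have produced on the true graph, using approximate and possibly multiway splits. As in [ACL+22, Problem 1], a node may have any number of children.

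Running the procedure on a sparsifier ensures neither guarantee. Let $H$ be a star with unit weights. The procedure first cuts off a set $C$ of about $n/3$ leaves and then splits $C$ arbitrarily. Form $G$ by adding a matching of weight-$\varepsilon$ edges across this second split. Then $H$ is a $(1\pm\varepsilon)$-cut sparsifier of $G$, but the subtree on $C$ is a factor $\Omega(n)$ from optimal.

The closest work on induced cuts in streams concerns expander decomposition. Filtser, Kapralov, and Makarov [FKM23] implement a recursive sparse-cut process with additive error. Chen, Kapralov, Makarov, and Mazzali [CKMM24] observe that the error becomes multiplicative inside *boundary-linked* clusters, a notion from [GRST21] with roots in [Räc02]. These works compare cuts with a prescribed conductance threshold. We must compare each split with the unknown optimum of its own cluster, at every level of the tree. We know of no earlier nontrivial streaming bounds for either of our guarantees.

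### 1.2 Our Contributions

> **Result 1.** A deterministic single-pass algorithm finds an $\alpha$-faithful, and hence $O(\alpha)$-hereditary, tree in $\widetilde O(n^{1+O(1/\alpha)})$ space.

In particular, $n^{1+\delta}$ space gives a constant ratio at every node, and semi-streaming space gives $O(\log n/\log\log n)$. The algorithm takes exponential time after the stream. Polynomial time costs the usual extra factor of $O(\sqrt{\log n})$.

> **Result 2.** Any randomized single-pass algorithm for $\alpha$-faithful trees needs $n^{1+\Omega(1/\alpha)}$ space. If the tree must be binary, it needs $\widetilde\Omega(n^2)$ space.

Thus the binary procedure used in [ACL+22] cannot be simulated in one pass without nearly quadratic space. Multiway splits make a simulation possible, and Result 1 has the right trade-off.

The hereditary guarantee is weaker, because a poor split can be masked by other costs in the same cluster. Even so, Result 1 is optimal for it among algorithms that never output a wrong answer.

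> **Result 3.** Any deterministic or zero-error single-pass algorithm for $\alpha$-hereditary trees needs $n^{1+\Omega(1/\alpha)}$ space. If the tree must be binary, it needs $n^{1+\Omega(1)}$ space even for $\alpha=n^{\Omega(1)}$.

So every deterministic single-pass semi-streaming algorithm with binary output, including that of [ACL+22], sometimes returns a subtree that is polynomially far from optimal. We do not know whether Result 3 extends to algorithms with bounded error.

### 1.3 Our Techniques

**Algorithmic results.** A sparsifier estimates the partitions of a cluster $C$ up to an error proportional to the weight leaving $C$. As in [CKMM24], we want clusters for which this error is harmless. We build a tree on the sparsifier and *erase* each node whose split is too light compared with its boundary. The threshold is relaxed by a factor $1+\Theta(1/\alpha)$ per level. The weight that a surviving node inherits from erased descendants is then bounded by a geometric series.

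**Lower bound results.** Both lower bounds use a hierarchical graph in which each level carries a $\Theta(1/\alpha)$ fraction of the weight below it. A good tree cannot afford to skip many levels at once. It must therefore contain a large cluster whose average internal degree is only an $n^{-\Omega(1/\alpha)}$ fraction of the original degree. Inside that cluster, edges that were too light to remember become important. To keep the algorithm from preparing such clusters in advance, we glue the vertices into random *blobs* at the end of the stream.

## 2 Preliminaries

**Notation.** Logarithms are base 2, and space is measured in bits. Streams have polynomial length, weights are positive integers bounded by a polynomial in $n$, and parallel edges add. For $C\subseteq V$, let $\partial_G(C)$ be the weight of the edges leaving $C$. For a partition $\mathcal P$ of $C$, let $w_G(\mathcal P)$ be the weight of the edges of $G[C]$ joining different parts.

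### 2.1 Problem Definition

An *HC-tree* $\mathcal T$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. We identify a node with its *cluster* $C$ of leaves and write $\mathcal T[C]$ for its subtree. The *split* of $C$ is its partition into children. We define

$$\mathrm{cost}_G(\mathcal T)=\sum_{uv\in E}w(uv)\cdot|\text{smallest cluster containing }u\text{ and }v|,$$

and let $\mathrm{OPT}(G)$ be the minimum cost. Restricting a tree shows that $\mathrm{OPT}(G[A])\le \mathrm{OPT}(G[B])$ for $A\subseteq B$.

For $\beta\in(0,1/3]$, a partition of $C$ is *$\beta$-balanced* if all parts have size at most $(1-\beta)|C|$. For $|C|\ge2$, let $\mathrm{bal}_G(C)$ be the minimum weight of a $1/3$-balanced partition of $C$. Any such partition can be merged greedily into two parts of size at most $2|C|/3$. So $\mathrm{bal}_G(C)$ is the usual minimum $1/3$-balanced cut of $G[C]$.

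**Definition 2.1.** An HC-tree $\mathcal T$ of $G$ is

- *$\alpha$-hereditary* if $\mathrm{cost}_{G[C]}(\mathcal T[C])\le\alpha\cdot\mathrm{OPT}(G[C])$ for every cluster $C$;
- *$(\alpha,\beta)$-faithful* if the split of every internal cluster $C$ is $\beta$-balanced and has weight at most $\alpha\cdot\mathrm{bal}_G(C)$.

We write *$\alpha$-faithful* when $\beta=1/3$.

### 2.2 A Standard Result on Dasgupta's Cost

The next lemma is the charging argument of [CC17], applied to each subtree.

**Lemma 2.2.** *Every $(\alpha,\beta)$-faithful tree is $\frac{3\alpha}{2\beta}$-hereditary.*

*Proof.* Fix a cluster $R$ and an optimal tree $\mathcal T^*$ of $G[R]$. Let $F(x)$ be the set of edges whose smallest cluster in $\mathcal T^*$ has size greater than $x$. Then $\int_0^\infty w(F(x))\,dx=\mathrm{OPT}(G[R])$.

Let $C\subseteq R$ be an internal cluster of the faithful tree. The maximal clusters of $\mathcal T^*$ of size at most $2|C|/3$ induce a $1/3$-balanced partition of $C$. Hence $\mathrm{bal}_G(C)\le w(F(x)\cap E(G[C]))$ for all $x$ in the interval

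$$I_C=\Big(\tfrac23(1-\beta)|C|,\ \tfrac23|C|\Big].$$

Nested clusters have disjoint intervals, and disjoint clusters have disjoint edge sets. Integrating gives $\sum_C\frac{2\beta}{3}|C|\,\mathrm{bal}_G(C)\le\mathrm{OPT}(G[R])$. The subtree at $R$ costs at most $\alpha\sum_C|C|\,\mathrm{bal}_G(C)$. ∎

### 2.3 Basic Tools

A graph $H$ is a *$(1\pm\varepsilon)$-cut sparsifier* of $G$ if $|\partial_H(A)-\partial_G(A)|\le\varepsilon\,\partial_G(A)$ for all $A\subseteq V$.

**Proposition 2.3** ([BSS12] with merge-and-reduce; see [McG14]). *A $(1\pm\varepsilon)$-cut sparsifier can be computed deterministically in one pass, polynomial time, and $\widetilde O(n/\varepsilon^2)$ space.*

**Proposition 2.4** ([ARV09]). *For some constant $\beta_0>0$, a randomized polynomial-time algorithm finds a $\beta_0$-balanced cut of $H[C]$ of weight $O(\sqrt{\log n})\cdot\mathrm{bal}_H(C)$.*

**Fact 2.5** (Chernoff–Hoeffding). *Let $Y$ be a sum of $k$ independent indicators, with mean $\mu$. Then*

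- *(a)* $\Pr[Y\le\mu/2]\le e^{-\mu/8}$;
- *(b)* $\Pr[Y\ge r]\le2^{-r}$ *for* $r\ge6\mu$;
- *(c)* $\Pr[Y\ge\mu+k/4]\le e^{-k/8}$.

Our hard instances have real weights between $n^{-O(1)}$ and $n^{O(1)}$. Scaling them and rounding up to integers changes the ratio $\alpha$ by a factor of at most 2. This does not affect any of our statements.

## 3 A Semi-Streaming Algorithm for Faithful Trees

### 3.1 A Sparsification Result

**Theorem 1.** *Let $k,\rho\ge1$ and $\Gamma=4k\cdot n^{1/(\beta k)}$. Let $H$ be a $(1\pm\varepsilon)$-cut sparsifier of $G$ with $\varepsilon\le1/(12\rho\Gamma)$. Given $H$ and a $(\rho,\beta)$-faithful tree $\mathcal T_0$ of $H$, one can compute an $(8k\rho,\beta)$-faithful tree of $G$ in polynomial time.*

For an internal cluster $C$ of $\mathcal T_0$, let $a(C)$ be the $H$-weight of its split. Put $\Gamma_d=4k(1+1/k)^d$. Internal clusters have depth $d\le(\ln n)/\beta$, so $\Gamma_d\le\Gamma$ at all their depths.

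> **Erasure rule.** Erase every internal cluster $C$ with $\partial_H(C)>\Gamma_d\cdot a(C)$, where $d$ is its depth in $\mathcal T_0$. Let $\mathcal T$ be the tree formed by the remaining clusters.

The root remains, since $\partial_H(V)=0$. The new split of a remaining cluster refines its old split, so it is still $\beta$-balanced. We first show that it is not much heavier.

**Lemma 3.1.** *Let $C$ be an internal cluster of $\mathcal T$, and let $Y$ be the $H$-weight of its split in $\mathcal T$. Then $a(C)\le Y\le4k\cdot a(C)$.*

*Proof.* Let $d$ be the depth of $C$ in $\mathcal T_0$. Let $\mathcal E_j$ be the set of erased clusters of depth $d+j$ whose nearest remaining ancestor is $C$. Then

$$Y=a(C)+\sum_{j\ge1}\sum_{A\in\mathcal E_j}a(A).$$

The members of $\mathcal E_j$ are disjoint, and each is a union of parts of the new split. An edge leaving one of them either leaves $C$ or is cut by the new split. Therefore $\sum_{A\in\mathcal E_j}\partial_H(A)\le\partial_H(C)+2Y$.

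Each $A\in\mathcal E_j$ satisfies $a(A)<\partial_H(A)/\Gamma_{d+j}$, and $\sum_{j\ge1}1/\Gamma_{d+j}=k/\Gamma_d$. Hence

$$Y\le a(C)+\frac{k}{\Gamma_d}\big(\partial_H(C)+2Y\big)\le a(C)+k\cdot a(C)+\frac Y2,$$

where we used that $C$ was not erased and that $\Gamma_d\ge4k$. So $Y\le2(k+1)\,a(C)\le 4k\cdot a(C)$. ∎

*Proof of Theorem 1.* In either graph, a partition $\mathcal P$ of $C$ satisfies $2w(\mathcal P)=\sum_{A\in\mathcal P}\partial(A)-\partial(C)$, an identity also used in [AKLP22]. Since $|\partial_G-\partial_H|\le2\varepsilon\,\partial_H$ on every set,

$$|w_G(\mathcal P)-w_H(\mathcal P)|\le2\varepsilon\big(w_H(\mathcal P)+\partial_H(C)\big).$$

Let $C$ be an internal cluster of $\mathcal T$, so that $\partial_H(C)\le\Gamma a(C)$. Whenever $w_H(\mathcal P)\ge a(C)/\rho$, the error above is at most $2\varepsilon(1+\rho\Gamma)\,w_H(\mathcal P)\le w_H(\mathcal P)/3$.

This applies to every $1/3$-balanced partition of $C$, because $\mathrm{bal}_H(C)\ge a(C)/\rho$. Thus $\mathrm{bal}_G(C)\ge\frac{2}{3\rho}a(C)$. By Lemma 3.1 it also applies to the new split, whose $G$-weight is therefore at most $\frac43\cdot4k\cdot a(C)\le8k\rho\cdot\mathrm{bal}_G(C)$. ∎

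### 3.2 The Streaming Algorithm

**Theorem 2.** *For $8\le\alpha\le\log n$, a deterministic single-pass algorithm computes an $\alpha$-faithful, and hence $4.5\alpha$-hereditary, tree in $\widetilde O(n^{1+48/\alpha})$ space. With polynomial-time post-processing, one pass in $\widetilde O(n^{1+O(1/\alpha)})$ space yields an $(O(\alpha\sqrt{\log n}),\beta_0)$-faithful tree.*

*Proof.* Set $k=\alpha/8$. Compute $H$ by Proposition 2.3, with the accuracy required by Theorem 1. Build $\mathcal T_0$ by recursive minimum $1/3$-balanced cuts in $H$. Then $\rho=1$ and $1/\varepsilon=O(\alpha n^{24/\alpha})$. Apply Theorem 1 and Lemma 2.2. For the second statement, build $\mathcal T_0$ with Proposition 2.4. ∎

**Remark 3.2.** With $p$ passes the space drops to $\widetilde O(n^{1+48/(\alpha p)})$. Truncate $\mathcal T_0$ at depth $\lceil3\ln n/p\rceil$ and treat the clusters there as leaves. The proof above then works with $\Gamma=4kn^{3/(kp)}$. These leaves are disjoint and have shrunk by a factor $n^{1/p}$, and the next pass handles their induced subgraphs in parallel.

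## 4 A Slowly Decaying Hierarchy

This section describes the graph shared by our two lower bounds. Let $h\ge2$, $\theta\in(0,1/10]$ and $\gamma=1-\theta$. Let $U$ be a set of $N=2^{20h}$ *points*. Halving $U$ repeatedly gives, for $0\le i\le h$, a partition into $2^i$ *level-$i$ classes* of size $s_i=N/2^i$. The level-$h$ classes are the *bottom classes*, of size $M=s_h$.

For $u,v\in U$, possibly equal, define

$$\kappa(u,v)=\sum_{i<h}\frac{\theta\gamma^i}{s_i}\,\mathbf 1[u,v\text{ share a level-}i\text{ class}],\qquad
\kappa'(u,v)=\frac{\gamma^h}{M}\,\mathbf 1[u,v\text{ share a bottom class}].$$

The *skeleton* is the graph with weights $\kappa(u,v)$ for $u\ne v$. The weights $\kappa'$ are used only in the analysis. For a partition $\mathcal P$, we write $\kappa(\mathcal P)$ and $\kappa'(\mathcal P)$ for the total weights of the unordered pairs it separates. Let

$$W(A)=\sum_{u\in A}\sum_{v\in A}\big(\kappa(u,v)+\kappa'(u,v)\big).$$

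**Observation 4.1.**

- *(a)* $W(U)=N$, *and* $W(A)\le\min\{|A|,\,|A|^2/M\}$. *Adding one point to $A$ increases $W(A)$ by at most 2.*
- *(b) For a partition $\mathcal P$ of $A$, we have* $W(A)-\sum_{A'\in\mathcal P}W(A')=2\kappa(\mathcal P)+2\kappa'(\mathcal P)$.
- *(c) If $A$ lies in one level-$j$ class, then* $W(A)\ge\gamma^j|A|^2/s_j$.

*Proof.* The rows of $\kappa+\kappa'$ sum to 1 and its entries are at most $1/M$, which gives (a). Part (b) is immediate. For (c), Cauchy–Schwarz gives $\sum_P|A\cap P|^2/s_i\ge|A|^2/s_j$ for each $i\ge j$, where $P$ ranges over the level-$i$ classes. The coefficients of levels $j,\dots,h$ sum to $\gamma^j$. ∎

The key property is that any single chain of classes carries only an $O(\theta)$ fraction of $W(A)$, for *every* set $A$.

**Lemma 4.2.** *For every $A\subseteq U$ and every chain of classes $P_0\supset P_1\supset\dots\supset P_h$,*

$$\sum_{i<h}\frac{\theta\gamma^i}{s_i}\cdot\frac{|A\cap P_i|^2}{2}\le8\theta\,W(A).$$

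*Proof.* This is a discrete Hardy inequality. For $i<h$ let $Q_i=P_i\setminus P_{i+1}$, which is a level-$(i+1)$ class, and let $Q_h=P_h$. Put

$$x_i=|A\cap P_i|\sqrt{\gamma^i/s_i},\qquad y_i=|A\cap Q_i|\sqrt{\gamma^i/s_i}.$$

The $Q_i$ are disjoint and $\gamma^i/s_i$ increases with $i$. So Observation 4.1(c) gives $\|y\|^2\le W(A)$. With $x_{h+1}=0$, we have $x_i=y_i+x_{i+1}/\sqrt{2\gamma}$. Since $1/\sqrt{2\gamma}<3/4$, it follows that $\|x\|\le\|y\|+\frac34\|x\|$. Thus $\|x\|^2\le16W(A)$, and the sum in the lemma is at most $\theta\|x\|^2/2$. ∎

**Corollary 4.3.** *For every $A\subseteq U$ there are a bottom class $P$ and a partition of $A\setminus P$ with the following properties. Its parts have size at most $|A|/2$, and it separates no two points of the same bottom class. Together with any partition of $A\cap P$, it forms a partition $\mathcal P$ with $\kappa(\mathcal P)\le8\theta W(A)$.*

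*Proof.* Let $P_{i+1}$ be a half of $P_i$ containing the most points of $A$. Take $P=P_h$ and the parts $A\cap Q_i$ for $i<h$. Each level-$i$ class other than $P_i$ lies inside some $Q_j$ with $j<i$. So the only terms of $\kappa$ that are cut are those counted in Lemma 4.2. ∎

Call a nonempty set $A\subseteq U$ **cohesive** if $W(A)/|A|\ge\frac12(|A|/N)^{1/8}$.

**Lemma 4.4.** *Let $A$ be cohesive.*

- *(a)* $|A|\ge2^{18h}$ *and* $W(A)\ge2^{17h}$.
- *(b) If $\mathcal P$ is a $\beta$-balanced partition of $A$ with $\kappa(\mathcal P)+\kappa'(\mathcal P)\le\frac{\beta}{16}W(A)$, then some part of $\mathcal P$ is cohesive.*

*Proof.* (a) Let $\sigma=|A|/N$. Observation 4.1(a) gives $\frac12\sigma^{1/8}\le2^h\sigma$, so $\sigma\ge2^{-2h}$. Then $W(A)\ge\frac12N\sigma^{9/8}\ge2^{17h}$.

(b) By Observation 4.1(b) and averaging, some part $A'$ has $W(A')/|A'|\ge(1-\beta/8)\,W(A)/|A|$. This part is cohesive, because $1-\beta/8\ge(1-\beta)^{1/8}\ge(|A'|/|A|)^{1/8}$. ∎

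## 5 A Lower Bound for Faithful Trees

**Theorem 3.** *For every $\beta\in(0,1/3]$ there is $c>0$ such that the following holds for all large $n$. Suppose a single-pass algorithm outputs an $(\alpha,\beta)$-faithful tree with probability at least $2/3$ on every $n$-vertex graph.*

1. *If $1\le\alpha\le c\log n/\log\log n$, it uses at least $n^{1+c/\alpha}$ space.*
2. *If its trees are binary and $\alpha\le\mathrm{poly}(n)$, it uses $\Omega(n^2/\log^5n)$ space.*

We first show that a short message about a random graph does not let the receiver find a large set of blob pairs with unusually few edges. We then show that a faithful tree reveals such a set.

### 5.1 Step One: A Communication Problem

Let $U$ consist of $N=gM\le n$ points, divided into $g$ classes of size $M\ge2$. Let $K$ be an integer with $NK^2\ge\log^2n$, and let $b=\lceil40\ln n\rceil$. There are $b$ *layers* of vertices, each consisting of $g$ *groups* of $KM$ vertices. Let $\Omega$ be the set of vertex pairs that lie in a common group.

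- **Alice** holds $X\subseteq\Omega$, which contains each pair independently with probability $q=1/(4bM)$.
- **Bob** holds independent maps $\varphi_1,\dots,\varphi_b$. The map $\varphi_\ell$ matches the classes to the groups of layer $\ell$ uniformly at random, and embeds each class in its group by a uniformly random injection.

For distinct points $u,v$ in one class, their *block* is $\{\{\varphi_\ell(u),\varphi_\ell(v)\}:\ell\in[b]\}\subseteq\Omega$. Different pairs have disjoint blocks. For a set $F$ of same-class pairs, let $X(F)$ count the elements of $X$ in their blocks. For a fixed $F$, its mean is $|F|/(4M)$. Call $F$ **deficient** if

$$|F|\ge M\log^2n\qquad\text{and}\qquad X(F)<\frac{|F|}{16M}.$$

Alice sends one message. Bob then lists at most $n$ sets, and wins if one of them is deficient.

**Lemma 5.1.** *Winning with probability at least $0.6$ requires a message of $\Omega(NK^2)$ bits.*

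*Proof.* Let $\mu=q|\Omega|$, so that $NK^2/16\le\mu\le NK^2/8$. By averaging, assume the protocol is deterministic, with messages of $S$ bits. Pad Bob's list to length $n$. Let $Y$ consist of his input and a uniform index in $[n]$, and let $F(\pi,Y)$ be the set at that index when the message is $\pi$.

Say that $\pi$ *serves* $X$ if $F(\pi,Y)$ is deficient with probability at least $1/(4n)$ over $Y$. With probability at least $0.4$, Alice's input gives Bob a winning probability of at least $1/4$, and is then served by its own message. We will show that each fixed $\pi$ serves a random $X$ with probability at most $e^{-\mu/64}$. This gives $2^Se^{-\mu/64}\ge0.4$, which proves the lemma.

Consider the following experiment, which does not depend on $X$. Start with $Z=\emptyset$. While $|Z|\le|\Omega|/4$, perform a round:

1. Draw a fresh $Y$, and let $B$ be the union of the blocks of $F=F(\pi,Y)$.
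2. Abort if $|F|<M\log^2n$ or $|B\setminus Z|<|B|/2$.
3. Otherwise add $B$ to $Z$.

Each completed round adds at least $\frac12bM\log^2n$ elements. So there are at most $r=1+2\mu/\log^2n$ rounds. Call a run *successful for $X$* if it does not abort and every set drawn is deficient.

Fix a run that does not abort. If it is successful, then

$$|X\cap Z|<\sum_{\text{rounds}}\frac{q|B|}{4}\le\frac{q|Z|}{2}.$$

By Fact 2.5(a), this has probability at most $e^{-\mu/32}$ over $X$.

Now fix an $X$ served by $\pi$. In any round, the block of a given pair has one uniform element in each layer, independently across layers. At most $b/4$ of them lie in $Z$ in expectation. By Fact 2.5(c) and a union bound, with probability at least $1-n^{-3}$ no block has more than half its elements in $Z$. So each round produces a deficient set without aborting with probability at least $1/(8n)$. The run is therefore successful with probability at least $(8n)^{-r}$.

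Comparing the two bounds gives $\Pr[\pi\text{ serves }X]\le(8n)^re^{-\mu/32}\le e^{-\mu/64}$. ∎

### 5.2 Step Two: The Graph

Suppose $n\ge4NKb$. Add new vertices to the layers' vertices to reach $n$ in total. The *blob* $B_u$ of a point $u$ consists of $\varphi_1(u),\dots,\varphi_b(u)$ and enough new vertices to have size $\lfloor n/(2N)\rfloor$. The blobs are disjoint. All remaining vertices form the *hub*, whose size lies between $n/2$ and $2n/3$.

Alice streams $X$, with a weight $\eta$ on each edge. Bob then streams two kinds of edges:

- for part 1 only, an edge of weight $\kappa(u,v)$ between $B_u$ and $B_v$, for all $u\ne v$;
- spanning trees of the hub and of each blob, made of *heavy* edges.

A heavy edge weighs more than $\alpha$ times the largest possible total weight of all non-heavy edges.

Given the output tree, Bob lists one set $F(C)$ for each internal cluster $C$. It consists of the same-class pairs whose blobs are contained in two different children of $C$.

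Define the *signal graph* on $U$ by joining two points if their block meets $X$. Each same-class pair is joined independently with probability at most $1/(4M)$. For a point to lie in a component of size more than $j$, exploring the first $j$ points must find $j$ edges. This has probability at most $\binom{jM}{j}(4M)^{-j}\le(e/4)^j$.

Together with Fact 2.5(b), this shows that with probability $1-o(1)$ all components have size $O(\log n)$ and $|X|\le NK^2$. Assume this from now on, and assume that the output is $(\alpha,\beta)$-faithful. We will show that Bob wins. Lemma 5.1 then gives a space bound of $\Omega(NK^2)$.

**Claim 5.2.** *The split of the root has weight at most $\alpha\eta|X|$ and cuts no heavy edge. The children that avoid the hub are unions of blobs, and together they contain at least $2\beta N$ blobs.*

*Proof.* Separating the hub from the blobs is a $1/3$-balanced cut that only Alice's edges cross. This proves the first statement. At least $\beta n$ vertices lie outside the child containing the hub, which proves the second. ∎

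### 5.3 Warm-up: Binary Trees

*Proof of Theorem 3, part 2.* Take $g=1$, $M=N=\lceil\log^3n\rceil$, $K=\lfloor n/(4Nb)\rfloor$ and $\eta=1$. Since the tree is binary, Claim 5.2 gives a single cluster $C$ consisting of at least $2\beta N$ blobs.

Each component of $G[C]$ has $O(\log n)$ blobs, so $\mathrm{bal}_G(C)=0$. The split of $C$ therefore cuts no edge. It is $\beta$-balanced, so it separates $\Omega(N^2)\ge M\log^2n$ pairs of blobs. Thus $F(C)$ is deficient, and the space is $\Omega(NK^2)=\Omega(n^2/\log^5n)$. ∎

### 5.4 Putting Everything Together

A multiway tree could avoid this argument by separating all blobs at the root. The skeleton prevents that.

*Proof of Theorem 3, part 1.* Use the skeleton with $\theta=\beta/(1024\alpha)$, taking its bottom classes as the classes of Section 5.1. Set

$$K=\lceil\gamma^{-h/4}\rceil,\qquad\eta=4\gamma^h,$$

where $h$ is the largest integer with $4NKb\le n$. Then $h=\Theta(\log n)$ and $n=O(NKb)$. Moreover $K\ge e^{\theta h/4}=n^{\Omega(1/\alpha)}$, which is at least $\log^2n$ when $c$ is small.

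Suppose that no $F(C)$ is deficient. Let $C$ be the root or a union of blobs, suppose its split cuts no blob, and let $\mathcal P$ be the induced partition of points. Then

$$\kappa'(\mathcal P)=\frac{\gamma^h|F(C)|}{M}\le\log^2n+4\eta\,X(F(C)).$$

The split has weight at least $\kappa(\mathcal P)+\eta X(F(C))$. Hence

$$\kappa(\mathcal P)+\kappa'(\mathcal P)\le4\cdot(\text{weight of the split of }C)+\log^2n.\tag{1}$$

*The root has a cohesive child.* Since $K\le2\gamma^{-h/4}$, the root's split has weight at most $4\alpha\gamma^hNK^2\le64\alpha N/K^2=o(N)$. By (1) and Observation 4.1(b), the values $W(A)$ of the parts sum to $N-o(N)$. Every part has $W(A)\le|A|$, and the parts avoiding the hub contain at least $2\beta N$ points. So one of those parts has $W(A)\ge|A|/2$ and is cohesive.

*Every cohesive cluster has a cohesive child.* Let a cluster $C$ be the union of the blobs of a cohesive set $A$. Apply Corollary 4.3, and partition $A\cap P$ according to the components of the signal graph. By Lemma 4.4(a), the resulting partition of $C$ is $1/3$-balanced. It cuts no heavy edge. It also cuts none of Alice's edges, since those inside $C$ correspond to edges of the signal graph. Hence $\mathrm{bal}_G(C)\le8\theta W(A)$, and the split of $C$ cuts no heavy edge. By (1),

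$$\kappa(\mathcal P)+\kappa'(\mathcal P)\le32\alpha\theta\,W(A)+\log^2n\le\frac\beta{16}W(A).$$

Lemma 4.4(b) now gives a cohesive child.

This produces an infinite descending chain of clusters, which is impossible. So Bob wins, and the space is $\Omega(NK^2)=\Omega(nK/\log n)=n^{1+\Omega(1/\alpha)}$. ∎

## 6 A Lower Bound for Hereditary Trees

An algorithm is *zero-error* if it may give up with probability at most $1/3$ but never outputs an incorrect tree. Deterministic algorithms are a special case.

**Theorem 4.** *There is $c>0$ such that the following holds for infinitely many $n$. Suppose a zero-error single-pass algorithm computes $\alpha$-hereditary trees of $n$-vertex graphs.*

1. *If $1\le\alpha\le c\log n/\log\log n$, it uses at least $n^{1+c/\alpha}$ space.*
2. *If its trees are binary and $\alpha\le n^{1/400}$, it uses at least $n^{1.01}$ space.*

### 6.1 Overview and Construction

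As in the deterministic lower bounds of [ACS22], many players each stream a random graph. We first show that the output has a large cluster with little internal weight. We then replace each player's input by another one that leads to the same memory state. The new inputs place many edges across the top of that cluster while keeping its optimum small.

Let $h$ be large, and set $N=2^{20h}$, $b=20\log N$ and $n=Nb$. Let $S$ be the space of the algorithm. We may assume $S\ge n$. Set

$$\theta=\frac1{10^4\alpha},\qquad\lambda=\lceil\alpha\log n\rceil,\qquad t=\lambda^3,\qquad L=4S\lambda,$$

$$\Delta=\frac{tL}{N},\qquad\tau=\frac{\log N}{\Delta},\qquad\eta=\frac{\theta}{12\Delta},\qquad\omega=2^{15h}.$$

We derive a contradiction from the assumption $\Delta\le\theta\gamma^{-h}$ in part 1, and from $\Delta\le2^{h/2}$ in part 2. Since $\Delta=4S\lambda^4/N$, this gives $S\ge ne^{\theta h}/\mathrm{polylog}(n)$ and $S\ge n^{1.015-o(1)}$ respectively, which proves the theorem. Under either assumption,

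$$\lambda^4\le\Delta\le2^{h/2},\qquad\text{and so}\quad\alpha\le2^{h/8}.$$

**The stream.** The vertices form $b$ layers of size $N$. In this section, $\Omega$ is the set of vertex pairs in a common layer. Each of $t$ players streams a sequence $x^j\in\Omega^L$ of edges of weight $\eta$.

A last player holds bijections $\varphi=(\varphi_1,\dots,\varphi_b)$ from $U$ to the layers. The blob of $u$ is $B_u=\{\varphi_1(u),\dots,\varphi_b(u)\}$, and its *center* is $\varphi_1(u)$. The last player streams the skeleton on the centers. He also joins each center to the rest of its blob by *star edges* of weight $\omega$.

All inputs are drawn uniformly and independently. Fix the algorithm's random bits so that it gives up with probability at most $1/3$ on this distribution.

For $A\subseteq U$, let $B(A)$ be the union of its blobs, and let $e(A)$ count the edges of the first $t$ players inside $B(A)$. The mean of $e(A)$ is at most $\Delta|A|^2/N$. By Fact 2.5(b), it exceeds $6\Delta|A|^2/N+3|A|\log N$ with probability at most $N^{-3|A|}$. So with probability $1-o(1)$,

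$$\eta\cdot e(A)\le\frac\theta2\cdot\frac{|A|^2}{N}+\frac\theta4\cdot\tau|A|\qquad\text{for all }A\subseteq U.\tag{2}$$

### 6.2 Step One: Finding a Light Cluster

Let $G$ be an input satisfying (2), and let $\mathcal T$ be an $\alpha$-hereditary tree of $G$. For a cluster $C$, let $C^\circ$ be the set of points whose centers lie in $C$, and let $C^+$ be the set of points whose blobs meet $C$. Call $C$ *large* if $|C^\circ|\ge2^{18h}$. Call a blob *broken* if the smallest cluster containing it has size at least $2^{18h-1}$.

For a large $C$, let $\mathcal P(C)$ be the partition of $C$ into the maximal subclusters $D$ with $|D^\circ|\le|C^\circ|/2$.

**Lemma 6.1.** *The broken blobs contain at most $2^{8h}$ vertices in total. For every large cluster $C$:*

- *(a)* $|C^+\setminus C^\circ|\le2^{8h}$ *and* $|B(C^+)|\le2|C|$.
- *(b) Each unbroken blob that meets $C$ lies within one part of $\mathcal P(C)$.*
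- *(c) For every graph $G'$ for which $\mathcal T$ is $\alpha$-hereditary,* $\;w_{G'}(\mathcal P(C))\le3\alpha\cdot\mathrm{OPT}(G'[C])/|C|$.

*Proof.* The non-star edges have total weight at most $N$. Splitting the root directly into blobs shows that $\mathrm{OPT}(G)\le nN+Nb^2\omega\le2bN^2$. Each broken blob has a star edge that costs at least $\omega2^{18h-1}$ in $\mathcal T$. So at most $4\alpha b2^{7h}$ blobs are broken, and they contain at most $2^{8h}$ vertices.

A cluster of size at least $2^{18h-1}$ contains every unbroken blob that it meets. Hence every cluster $D$ with $|D^\circ|\ge2^{18h-1}$ satisfies $|D^+\setminus D^\circ|\le2^{8h}$ and $|D|=(1\pm o(1))\,b|D^\circ|$. This gives (a). An unbroken blob that meets $C$ lies in a subcluster of size less than $2^{18h-1}\le|C^\circ|/2$, which gives (b).

For (c), take two vertices in different parts. The smallest cluster $D$ containing both has $|D^\circ|>|C^\circ|/2$, and so $|D|\ge|C|/3$. Thus $\mathcal T[C]$ costs at least $w_{G'}(\mathcal P(C))\,|C|/3$ in $G'[C]$. ∎

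**Lemma 6.2.** *There is a large cluster $C$ with $|C^\circ|\le N/\Delta^2$ and $W(C^\circ)\le\tau|C^\circ|$.*

*Proof.* In part 2 the tree is binary. Following the child with more centers leads to a cluster with $2^{18h}\le|C^\circ|<2^{18h+1}\le N/\Delta^2$. By Observation 4.1(a), it has $W(C^\circ)/|C^\circ|\le2^{1-h}\le\tau$.

In part 1, let $C$ be a minimal cluster for which $C^\circ$ is cohesive. It exists because $U$ is cohesive, and it is large by Lemma 4.4(a). Write $W=W(C^\circ)$. If $W\le\tau|C^\circ|$, then cohesiveness gives $|C^\circ|\le(2\tau)^8N\le N/\Delta^2$, and we are done. So suppose $W>\tau|C^\circ|$.

Consider the tree on $B(C^+)$ whose clusters are the nonempty sets $B(C^+\cap P)$ for classes $P$, the blobs, and the singletons. We bound its cost divided by $|B(C^+)|$.

- *Skeleton edges.* A term of $\kappa$ coming from a class $P$ is multiplied by at most $|B(C^+\cap P)|$. Charge it once to each vertex of that set. By Lemma 4.2, each vertex receives at most $8\theta W(C^+)$. This is at most $16\theta W$, by Observation 4.1(a), Lemma 4.4(a) and Lemma 6.1(a).
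- *Star edges.* They contribute at most $b\omega\le\theta W$.
- *Edges of the first $t$ players.* They contribute at most $\eta\,e(C^+)\le5\theta W$. Here we used (2), $|C^+|\le2|C^\circ|$, $W>\tau|C^\circ|$, and the bound $W\ge|C^\circ|^2/(2N)$ that follows from cohesiveness.

Hence $\mathrm{OPT}(G[C])\le44\theta W|C|$.

Let $\mathcal P$ be the partition of $C^\circ$ induced by $\mathcal P(C)$. It is $1/3$-balanced, and Lemma 6.1(c) gives $\kappa(\mathcal P)\le132\alpha\theta W$. The assumption $\Delta\le\theta\gamma^{-h}$ gives $\kappa'(\mathcal P)\le\gamma^h|C^\circ|\le\theta\tau|C^\circ|\le\theta W$. The sum of these two bounds is less than $W/48$. By Lemma 4.4(b), some part is cohesive, contradicting the minimality of $C$. ∎

### 6.3 Step Two: Inputs with the Same Memory State

Call a nonempty set $R\subseteq\Omega^L$ **dense** if its members agree on a set of at most $L/2$ *fixed* coordinates and the remaining *free* coordinates satisfy the following. For every set $J$ of free coordinates and every $y\in\Omega^J$,

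$$\Pr_{x\in R}[x_J=y]\le\big(2^{1/\lambda}/|\Omega|\big)^{|J|}.$$

In particular, an event depending on $j$ free coordinates is at most $2^{j/\lambda}$ times as likely under $R$ as under the uniform distribution. The next lemma is the density-restoring partition of [GLM+16, GPW17].

**Lemma 6.3.** *For every $f:\Omega^L\to\{0,1\}^S$, all but a $2^{-S}$ fraction of $\Omega^L$ can be partitioned into dense sets on which $f$ is constant.*

*Proof.* Fix a fiber of $f$. While its uncovered part $R_0$ has measure at least $2^{-2S}$, choose a maximal set $I$, possibly empty, for which some $y$ satisfies $\Pr_{x\in R_0}[x_I=y]\ge(2^{1/\lambda}/|\Omega|)^{|I|}$. Remove $R=\{x\in R_0:x_I=y\}$.

The maximality of $I$ gives the required bound on the free coordinates of $R$. The probability above is at most $2^{2S}|\Omega|^{-|I|}$, so $|I|\le2S\lambda=L/2$. In the end each of the $2^S$ fibers has measure less than $2^{-2S}$ uncovered. ∎

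### 6.4 Step Three: Planting Edges

A *request* is a sequence $u_1,\dots,u_a$ of distinct points with $2^{18h}\le a\le2N/\Delta^2$. Put $m=\lfloor a/3\rfloor$, so that $a\le4m$. An edge is *useful* if it joins $B_{u_{2i-1}}$ to $B_{u_{2i}}$ for some $i\le m$. Any other edge inside $B(\{u_1,\dots,u_a\})$ is *stray*.

For a dense set $R$, say that $\varphi$ *meets* the request if some $x\in R$ has, among its free coordinates, at least $m/16$ useful edges and at most $m/\lambda$ stray edges. Otherwise $\varphi$ *fails*.

The algorithm chooses its clusters after seeing $\varphi$. We therefore need a failure probability small enough for a union bound over all requests.

**Lemma 6.4.** *For a fixed dense set $R$ and a fixed request, a random $\varphi$ fails with probability at most $2^{-(b-2)m/2}$, which is at most $N^{-2a}$.*

*Proof.* Suppose the failure probability $p_0$ is larger than $2^{-(b-2)m/2}$. We describe a deterministic procedure that reads the first $m$ free coordinates of a sequence $x$, renamed $x_1,\dots,x_m$, and builds a failing $\varphi$. We then find an $x\in R$ which witnesses that its own $\varphi$ meets the request.

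*The procedure.* Step $i$ chooses an *outcome*, meaning the images of $u_{2i-1}$ and $u_{2i}$ in all layers. Let $p_i$ be the failure probability of a random $\varphi$ conditioned on the first $i$ outcomes. Call an outcome of step $i$ *good* if it gives $p_i\ge p_{i-1}/2$. The good outcomes contribute at least $p_{i-1}/2$ to $p_{i-1}$. There are two cases.

- **Forced step:** the good outcomes have conditional probability less than $2^{-b}$. Then some outcome gives $p_i\ge2^{b-1}p_{i-1}$. Choose the first such outcome.
- **Open step:** otherwise. Let $Z\subseteq\Omega$ be the set of pairs that occur as $\{\varphi_\ell(u_{2i-1}),\varphi_\ell(u_{2i})\}$ in some good outcome. Let $\Omega_\ell$ be the set of pairs in layer $\ell$. A random outcome picks a uniform pair from at least half of $\Omega_\ell$, independently for each $\ell$. By the AM–GM inequality,
$$2^{-b}\le\prod_\ell\frac{2|Z\cap\Omega_\ell|}{|\Omega_\ell|}\le\Big(\frac{2|Z|}{|\Omega|}\Big)^b.$$
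So we can fix $Z_i\subseteq Z$ of size $\lceil|\Omega|/4\rceil$ without looking at $x_i$. If $x_i\in Z_i$, call the step a *hit* and choose the first good outcome in which $x_i$ occurs. Otherwise choose the first good outcome.

Since $p_m>0$, the procedure can finish by taking the first failing completion. The edge $x_i$ of every hit is useful for the resulting $\varphi$.

*There are many useful edges.* If there are $f$ forced steps, then $1\ge p_m\ge p_0\,2^{-m}2^{bf}$, so $f<m/2$. For uniform $x$, each open step is a hit with probability at least $1/4$ given the past. By comparison with a binomial and Fact 2.5(a), there are fewer than $m/16$ hits with probability at most $e^{-m/64}$. Under $R$, this probability is at most $2^{m/\lambda}e^{-m/64}=o(1)$.

*There are few stray edges.* Let $\sigma=a/N$ and $r=\lceil m/\lambda\rceil$. For uniform $x$, condition on which steps are hits and on the edges of those hits. This determines $\varphi$ and the sets $Z_i$. The other free coordinates remain independent, each uniform on $\Omega$ or on some $\Omega\setminus Z_i$. So each is stray with probability at most $2\sigma^2$.

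The event that $r$ given free coordinates are all stray thus has uniform probability at most $(2\sigma^2)^r$. It depends on at most $m+r$ free coordinates. Under $R$, the probability of at least $r$ stray free edges is therefore at most

$$\binom Lr2^{(m+r)/\lambda}(2\sigma^2)^r\le\Big(\frac{8eL\sigma^2}{r}\Big)^r\le\Big(\frac{64e}{\Delta}\Big)^r=o(1).$$

The second inequality uses $\sigma^2\le\frac2{\Delta^2}\cdot\frac{4m}N$, $r\ge m/\lambda$ and $L\lambda\le\Delta N$.

Some $x\in R$ avoids both bad events. The $\varphi$ built from this $x$ meets the request, although it was built to fail. This is a contradiction. ∎

### 6.5 Putting Everything Together: Proof of Theorem 4

**Fixing an input.** Given the memory state before player $j$, let $f_j$ map his input to the next memory state. By Lemma 6.3, with probability at least $1-t2^{-S}$, every $x^j$ lies in a dense set $R_j$ on which $f_j$ is constant.

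These sets are independent of $\varphi$, and there are at most $N^a$ requests of length $a$. By Lemma 6.4, with probability $1-o(1)$, $\varphi$ meets every request for every $R_j$. So we can fix an input $G$ for which these events and (2) hold, and on which the algorithm outputs a tree $\mathcal T$. Let $C$ be the cluster from Lemma 6.2.

**Choosing the request.** List the points of $C^\circ$ part by part according to $\mathcal P(C)$, and pair position $i$ with position $i+\lceil|C^\circ|/2\rceil$. This gives $\lfloor|C^\circ|/2\rfloor$ disjoint pairs, each with its two points in different parts. Discard the pairs that involve a broken blob. With $a=|C^+|$, at least $m=\lfloor a/3\rfloor$ pairs remain. Let the request list $C^+$, beginning with $m$ of these pairs.

**Changing the input.** Replace each $x^j$ by a member of $R_j$ witnessing that $\varphi$ meets this request, and call the new graph $G'$. By induction on $j$, all memory states between players are unchanged. So the algorithm again outputs $\mathcal T$, and $\mathcal T$ must be $\alpha$-hereditary for $G'$.

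Let $y$ be the total weight of the useful edges streamed by the first $t$ players in $G'$. Then $y\ge\eta tm/16$. By Lemma 6.1(b), $w_{G'}(\mathcal P(C))\ge y$.

**Bounding the optimum.** Consider the tree on $B(C^+)$ whose root splits into the $m$ unions of paired blobs and the remaining blobs, each of which splits into singletons. The useful edges cost at most $2by$. We bound the remaining cost divided by $|B(C^+)|$, using $\tau a\ge2^{17h}$.

- Star edges contribute at most $2b\omega\le\tau a$.
- Skeleton edges contribute at most $W(C^+)\le2\tau a$.
- Edges in fixed coordinates are also edges of $G$. By (2) and $a/N\le2/\Delta^2$, they contribute at most $\tau a$.
- Stray edges in free coordinates contribute at most $\eta tm/\lambda$.

Hence $\mathrm{OPT}(G'[C])\le2by+2|C|\,(4\tau a+\eta tm/\lambda)$. Applying Lemma 6.1(c) to $G'$ and dividing by $y$ gives

$$1\le\frac{6\alpha b}{|C|}+\frac{384\,\alpha\tau a}{\eta tm}+\frac{96\alpha}{\lambda}.$$

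The first and last terms are $o(1)$. Since $\tau/\eta=O(\alpha\log n)$, $a\le4m$ and $t\ge\alpha^3\log^3n$, so is the middle term. This contradiction proves Theorem 4. ∎
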